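# Exact Conditions for Interference-Free Error Exponents of a Two-User Gaussian Interference Channel with Heterogeneous Blocklength Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when both users of a Gaussian interference channel with heterogeneous blocklength constraints (HB-GIC) can keep the optimal error exponents that they would have without interference. For every fixed blocklength ratio, including one, we show that this is possible if and only if each cross gain is zero or reaches a threshold. The result covers all rates that are at least the critical rate and below capacity when both signal-to-noise ratios (SNRs) are at least $8/3$. It covers all SNRs when both rates are close enough to capacity. The thresholds are explicit, up to one value of the inverse single-user reliability function. Carleial's very strong interference condition turns out to be neither necessary nor sufficient. We also determine how much of the long message must be decodable early at the short user's receiver, whenever that receiver suffers interference and both exponents are kept. The converse holds for arbitrary codes. It rests on a lower bound on the number of negatively correlated codeword pairs in two individually optimal codebooks.

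## I. Introduction

Ultra-reliable low-latency communication places two demands on a link: an early deadline and a very small error probability. Such a link often shares its spectrum with traffic that uses much longer codewords. Its receiver must then remove a signal of which it has seen only the beginning.

Unequal decoding deadlines go back to static broadcasting [2]. For Gaussian broadcast channels, [3] and [4] combine successive cancellation with *early decoding* (ED), in which a long codeword is decoded from an initial segment. Dong, Lin, Mross and Jorswieck [1] brought ED to the HB-GIC with very strong interference. They obtained a number of symbols that suffices for ED and a second-order inner bound, and they left a better scheme and a tight converse open. Behind their work lies a classical question: when is interference harmless? For equal blocklengths, Carleial [5] showed that very strong interference leaves the capacities unchanged. Le, Tan and Motani [6] showed the same for the dispersions when Carleial's inequalities are strict.

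Less is known about error exponents. Random coding bounds exist for interference channels [7], [8] and for multiple-access channels [9], [10]. Inner and outer bounds on Gaussian multiple-access exponent regions appear in [11], and structured codes can improve on random ones [12]. The obstacle to a tight converse is the event that both codewords are confused. For random spherical codes, this event is dominated by rare codeword pairs that are negatively correlated and partly cancel. A converse must show that no design removes these pairs. The closest result known to us is Tan's second-order converse at the corner points of the Gaussian multiple-access channel [13]. It controls the inner product of the two codewords on the scale $\sqrt n$. Exponents require the scale $n$, on which the relevant pairs are exponentially rare.

Our contribution is as follows. In the range of rates stated in the abstract, we find all cross gains for which both single-user exponents are attainable (Theorem 1). To our knowledge, this is new even for equal blocklengths. In the same range and under very strong interference, we find the best exponents attainable with codebooks that are optimal in isolation (Theorem 2). This is an exponent counterpart of a question in [14]. Finally, we find the amount of ED that optimal reliability forces (Theorem 3).

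Several ideas are borrowed. The scheme is a two-level tree code (see [15]) with a Gaussian version of the decoder in [10]. That good codes look Gaussian in noise is well known [16]. The use of transportation inequalities and of the I-MMSE relation to show that interference must be decodable follows [17] and [18]. The main new tool is the cross-correlation bound of Lemma 2.

Section II gives the model and preliminaries, and Section III states the results. Section IV evaluates them, and Section V concludes. All proofs are in the appendices.

*Notation:* Logarithms are natural. We write $\mathsf C(x)=\frac12\log(1+x)$ and $\mathsf J(r)=-\frac12\log(1-r^2)$. Relative entropy is $D$ and differential entropy is $h$. The letter $Z$, with or without indices, denotes standard Gaussian noise of the appropriate dimension.

## II. System Model and Preliminaries

### A. System Model

Fix $\alpha\in(0,1]$, powers $P_1,P_2>0$ and gains $a_{12},a_{21}\ge0$. The blocklengths are $n_1=n$ and $n_2=m=\lceil\alpha n\rceil$, and $\ell=n-m$. As in [1],

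$$
\begin{aligned}
Y_{1,j}&=X_{1,j}+\sqrt{a_{12}}\,X_{2,j}+Z_{1,j}, && 1\le j\le n_1,\\
Y_{2,j}&=X_{2,j}+\sqrt{a_{21}}\,X_{1,j}+Z_{2,j}, && 1\le j\le n_2,
\end{aligned}
$$

with $X_{2,j}=0$ for $j>n_2$. The first $m$ coordinates of a vector form its *head* (subscript $A$), and the rest form its *tail* (subscript $B$). The interference is *very strong* if $a_{12}\ge1+P_1$ and $a_{21}\ge1+P_2$.

**Definition 1.** In a code, user $k$ maps a uniform message $W_k\in\{1,\dots,M_k\}$ to a codeword in $\mathbb R^{n_k}$ of energy at most $n_kP_k$. The messages are independent. Receiver $k$ decodes $W_k$ from its $n_k$ symbols with average error probability $\epsilon_k$. A *code sequence* consists of codes for infinitely many $n$. It has rates $(R_1,R_2)$ if $n_k^{-1}\log M_k\to R_k$. It *attains* the exponent $E$ at receiver $k$ if $\liminf -n_k^{-1}\log\epsilon_k\ge E$.

Allowing subsequences corresponds to the usual $\limsup$ in the definition of the reliability function. We use the same terms for single-user codes.

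### B. Preliminaries

For $\rho\ge0$ and $S>0$, put

$$
\begin{aligned}
d_S(\kappa,\sigma)&=\tfrac12\left[(1-\kappa)^2S+\sigma^2-1\right]-\log\sigma,\\
E_0(\rho,S)&=\min_{\kappa\in\mathbb R,\ \sigma>0}\left\{d_S(\kappa,\sigma)+\rho\,\mathsf C(\kappa^2S/\sigma^2)\right\}.
\end{aligned}\tag{1}
$$

The objective has a single stationary point, which is the minimizer:

$$
\kappa=\frac{1+\rho s}{1+\rho},\qquad \sigma^2=1+\rho s,\qquad\text{where}\quad S=\frac{(1+\rho)^2s}{(1-s)(1+\rho s)}.\tag{2}
$$

The root $s=s(\rho,S)\in(0,1)$ strictly increases in $S$ and strictly decreases in $\rho$. We call $x\mapsto\kappa x+\sigma Z$ the $(\rho,S)$ *test channel*. Its capacity at power $S$ and its divergence $d_S$ are

$$
\mathsf R(\rho,S)=-\tfrac12\log(1-s),\qquad
\mathsf E(\rho,S)=\tfrac12\left[\frac{\rho(1+\rho)s}{1+\rho s}-\log(1+\rho s)\right].
$$

By the envelope theorem,

$$
E_0=\mathsf E+\rho\mathsf R,\qquad \partial_\rho E_0=\mathsf R,\qquad \partial_SE_0=\frac{\rho(1-s)}{2(1+\rho)}.\tag{3}
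$$

Thus $E_0$ is strictly concave in $\rho$, and $\mathsf E$ strictly increases in $\rho$. Also, $\mathsf E$ is nondecreasing in $S$, because $\partial_s\mathsf E=\rho^2(1-s)/(2(1+\rho s)^2)$.

We use the following results of Shannon [19] for the single-user channel with power $P$.

- At rate $R$, the exponent $E_0(\rho,P)-\rho R$ is attainable for every $\rho\in[0,1]$.
- At rate $\mathsf R(\rho,P)$ with $0<\rho\le1$, the largest attainable exponent is $\mathsf E(\rho,P)$. These rates fill the interval from the critical rate up to, but excluding, capacity.
- The largest attainable exponent is at most $P/4$ at positive rates, and it tends to $P/4$ as the rate tends to zero.

From now on, fix $\rho_1,\rho_2\in(0,1]$ and let

$$R_k=\mathsf R(\rho_k,P_k),\qquad E_k=\mathsf E(\rho_k,P_k).$$

All code sequences for the HB-GIC have rates $(R_1,R_2)$. Let $s_k,\kappa_k,\sigma_k$ be the values in (2) at $(\rho_k,P_k)$, and let

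$$v_k=\sigma_k^2+\kappa_k^2P_k=\frac{\sigma_k^2}{1-s_k}.$$

By (2), $1<v_k\le1+P_k$.

Codebook $k$ is *optimal in isolation* if it attains $E_k$ when the other user is silent. A receiver can simulate interference. Hence no exponent above $E_k$ is attainable at receiver $k$, and attaining $E_k$ there implies optimality in isolation.

The converse needs the hypothesis

$$
\rho_k\le2\sqrt{s_1s_2}\quad\text{and}\quad\kappa_k^2\ge1-s_k,\qquad k=1,2.\tag{H}
$$

*Remark 1.* If $s_1,s_2\ge\frac12$, that is, if both rates are at least half a bit, then $\kappa_k\ge\frac34$ and (H) holds. Since $s(1,8/3)=\frac12$, this covers all $\rho_1,\rho_2\in(0,1]$ when $P_1,P_2\ge8/3$. For arbitrary powers, (H) holds when $\rho_1$ and $\rho_2$ are small enough.

**Definition 2.** For $\alpha<1$, the *tail rate* $R_{\rm T}$ is the largest rate of a single-user code sequence with power $P_1$ that attains the exponent $E_1/(1-\alpha)$. For $\alpha=1$, put $R_{\rm T}=0$. The *ED rate* is

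$$R_{\rm ED}=\frac{R_1-(1-\alpha)R_{\rm T}}{\alpha}.$$

One-codeword codes are allowed, and the maximum exists by a diagonal argument.

*Remark 2.* Let $\alpha<1$. If $E_1/(1-\alpha)=\mathsf E(\rho,P_1)$ for some $\rho\le1$, then $R_{\rm T}=\mathsf R(\rho,P_1)$. If $E_1/(1-\alpha)>P_1/4$, then $R_{\rm T}=0$. Between these ranges, $R_{\rm T}$ is a value of the inverse single-user reliability function below the critical rate, which our proofs do not need to know. In all cases $R_{\rm T}<R_1$ and $\rho_1R_{\rm T}\ge E_0(\rho_1,P_1)-E_1/(1-\alpha)$, so

$$R_1<R_{\rm ED}\le E_0(\rho_1,P_1)/\rho_1<\mathsf C(P_1).\tag{4}$$

For $\alpha=1$, we have $R_{\rm ED}=R_1$.

## III. Main Results

We treat both receivers at once, using the following dictionary. Primes refer to the interferer.

| Receiver $k$ | $N$ | $\beta$ | $P$ | $R$ | $a$ | $P'$ | $R'$ |
|---|---|---|---|---|---|---|---|
| 1 | $n$ | $\alpha$ | $P_1$ | $R_1$ | $a_{12}$ | $P_2$ | $R_2$ |
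| 2 | $m$ | $1$ | $P_2$ | $R_2$ | $a_{21}$ | $P_1$ | $R_{\rm ED}$ |

Let $Q=aP'$. Two heads with correlation $-r$ arrive with total power $S_r=P+Q-2r\sqrt{PQ}$. Define

$$
\Psi(\rho,r)=\beta\left[(1+\rho)\mathsf J(r)+E_0(\rho,S_r)-\rho R'\right]+(1-\beta)E_0(\rho,P)-\rho R,
$$

$$
F_k(a)=\min_{|r|<1}\ \max_{0\le\rho\le1}\Psi(\rho,r).\tag{5}
$$

**Lemma 1.** The function $F_k$ is continuous and nondecreasing, and the equation $F_k(a)=E_k$ has exactly one positive solution.

Denote this solution by $a_{12}^*$ for $k=1$ and by $a_{21}^*$ for $k=2$.

**Theorem 1.** Assume (H). A code sequence attaining $(E_1,E_2)$ exists if and only if

$$
a_{12}\in\{0\}\cup[a_{12}^*,\infty)\qquad\text{and}\qquad a_{21}\in\{0\}\cup[a_{21}^*,\infty).\tag{6}
$$

The "if" part does not need (H).

**Theorem 2.** Assume (H) and very strong interference. Consider code sequences whose two codebooks are optimal in isolation. One such sequence attains

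$$\min\{E_1,F_1(a_{12})\}\quad\text{and}\quad\min\{E_2,F_2(a_{21})\}$$

at receivers 1 and 2, respectively. No such sequence attains more at either receiver.

**Theorem 3.** Let $a_{21}>0$; hypothesis (H) is not needed. If a code sequence attains $(E_1,E_2)$, then receiver 2 can compute, from its $n_2$ symbols, a list of at most

$$M_1\exp\{-n_2R_{\rm ED}+o(n)\}$$

messages that contains $W_1$ with probability tending to one. Conversely, under (6), the pair $(E_1,E_2)$ is attained by codes in which the head of codeword 1 takes only $\exp\{n_2R_{\rm ED}+o(n)\}$ values.

We sketch the proofs here. In the scheme, the head of the long codeword carries $n_2R_{\rm ED}$ nats, and receiver 2 decodes only those. The tail is then just reliable enough to separate messages that share a head.

For the converse, a codebook with the optimal exponent achieves the capacity of its test channel, so it looks Gaussian in that channel's noise. This has two consequences. The interference must be list decodable, and the two codebooks must contain a fraction $e^{-m\mathsf J(r)-o(m)}$ of pairs with correlation about $-r$. These pairs form a single-user list code of reduced power $S_r$. The sphere-packing bound for that code gives (5).

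*Remark 3 (Amount of ED).* Up to $o(n)$ nats, the whole long message must be decodable early if $\alpha>1-4E_1/P_1$. A proper fraction suffices if $\alpha<1-4E_1/P_1$. By (4), $a_{21}^*$ stays bounded as $\alpha\to0$. In contrast, decoding all of $W_1$ first, as in [1], requires $\alpha\,\mathsf C(a_{21}P_1/(1+P_2))\ge R_1$. That gain grows exponentially in $1/\alpha$.

*Remark 4 (Carleial's condition).* We have $F_k>0$ exactly when $\beta\mathsf C(P+Q)+(1-\beta)\mathsf C(P)>R+\beta R'$. Hence $(a_{12}^*,a_{21}^*)\to(1+P_1,1+P_2)$ as $\rho_1,\rho_2\to0$. Away from this limit, very strong interference is neither necessary nor sufficient. To see this, let $P_1,P_2\ge8/3$.

- If $\rho_2\to0$ with $\rho_1$ fixed, then $a_{21}^*\to(1+P_2)(e^{2R_{\rm ED}}-1)/P_1<1+P_2$.
- If $\rho_1\to0$ with $\rho_2$ fixed, then $R_{\rm ED}\to\mathsf C(P_1)$. By (2), $(1+S)(1-s)<1+\rho$ for $\rho>0$, so (3) shows that $E_0(\rho,S)-\rho\mathsf C(S)$ strictly decreases in $S$. At $a_{21}=1+P_2$ we have $\mathsf C(S_0)=\mathsf C(P_1)+\mathsf C(P_2)$. Therefore, for $\rho>0$, the limit of $\Psi(\rho,0)$ is less than $E_0(\rho,P_2)-\rho R_2\le E_2$. It follows that $a_{21}^*>1+P_2$ for small $\rho_1$.

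*Remark 5 (System error).* The system error probability of [1] lies between $\max_k\epsilon_k$ and $\epsilon_1+\epsilon_2$. So, under (H) and for balanced rates with $E_1=\alpha E_2$, it can decay with its interference-free exponent if and only if (6) holds.

## IV. Numerical Results

We take $P_1=P_2=10$, for which (H) always holds and Carleial's threshold is $11$. Rates are in nats, and all values are rounded.

### A. Amount of Early Decoding

For $\rho_1=\frac12$, we have $R_1=0.998$ and $E_1=0.0467$. By (4), $R_{\rm ED}\le1.092$ for every $\alpha$. At $\alpha=\frac12$, we get $R_{\rm T}=0.923$ and $R_{\rm ED}=1.074$, so receiver 2 must learn about $54\%$ of the long message. It must learn essentially all of it once $\alpha$ exceeds about $0.98$.

### B. Interference Thresholds

The threshold $a_{21}^*$ solves the stationarity condition (7) below together with

$$\mathsf J(r)+\mathsf R(\rho,S_r)=R_2+R_{\rm ED},\qquad \mathsf J(r)+\mathsf E(\rho,S_r)=E_2.$$

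| $\rho_1$ | $\rho_2$ | $R_1$ | $R_2$ | $\alpha$ | $R_{\rm ED}$ | $a_{21}^*$ |
|---|---|---|---|---|---|---|
| 0.5 | 0.5 | 0.998 | 0.998 | 1 | 0.998 | 7.3 |
| 0.5 | 0.5 | 0.998 | 0.998 | 1/2 | 1.074 | 8.6 |
| 0.02 | 1 | 1.189 | 0.857 | 1 | 1.189 | 11.3 |
| 0.02 | 1 | 1.189 | 0.857 | 1/2 | 1.193 | 11.4 |

In the second row, decoding the whole long message first would require $a_{21}>58$, even for a merely vanishing error probability. In the last two rows, the long user is near capacity and the short user demands high reliability. There Carleial's threshold is not enough.

## V. Conclusion

For rates at least the critical rate and below capacity that satisfy (H), we determined the cross gains at which interference leaves both error exponents of the HB-GIC intact. We also determined the amount of early decoding that this requires. Three questions remain open: the thresholds when (H) fails, the thresholds below the critical rate, and the full tradeoff between the two exponents when the codebooks need not be optimal in isolation.

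## Appendix A: Proof of Lemma 1

Let $a>0$. For each $r$, the function $\Psi(\cdot,r)$ is strictly concave and has a unique maximizer in $[0,1]$. Hence $\max_\rho\Psi$ is differentiable in $r$, with derivative $\partial_r\Psi$ at that maximizer. It is at least $\beta\mathsf J(r)$, so the minimum in (5) is attained.

Let $(r,\rho)$ be optimal. Put $s=s(\rho,S_r)$ and $b=\rho(1-s)/(1+\rho)^2$. Stationarity in $r$, with (2) and (3), gives

$$
\frac r{1-r^2}=b\sqrt{PQ},\qquad bS_r=\frac{\rho s}{1+\rho s}\le\frac\rho{1+\rho}\le\frac12.\tag{7}
$$

From $S_r\ge2(1-r)\sqrt{PQ}$ we get $2r/(1+r)\le\rho/(1+\rho)$. From $S_r\ge(1-r^2)P$ we get $r\sqrt{P/Q}=b(1-r^2)P\le\frac12$. Therefore

$$
0\le r\le\frac\rho{2+\rho},\qquad S_r=P+Q\left(1-2r\sqrt{P/Q}\right)\ge P.\tag{8}
$$

So $r$ may be restricted to $[0,\frac13]$. This shows that $F_k$ is continuous on $[0,\infty)$ and, taking $\rho=1$, that it tends to infinity. Moreover,

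$$F_k(0)=\max_\rho\left[E_0(\rho,P)-\rho(R+\beta R')\right]<E_k.$$

For fixed $r$, the power $S_r$ is strictly convex in $\sqrt a$ and equals $P$ at $a=0$. By (8), replacing $a$ with a smaller positive value strictly lowers $S_r$ at the optimal $r$. By (3), it then strictly lowers $\Psi(\cdot,r)$ on $(0,1]$. If $F_k(a)>0$, the optimal $\rho$ is positive by (8), so $\Psi(0,r)<F_k(a)$. Thus $F_k$ is nondecreasing, and it strictly increases where it is positive. This proves Lemma 1. ∎

We record one more property for the converse. At the optimal $r$, write $\Psi(u,r)=\Gamma(u)+u\Delta(u)$, where

$$
\begin{aligned}
\Gamma(u)&=\beta\left[\mathsf J(r)+\mathsf E(u,S_r)\right]+(1-\beta)\mathsf E(u,P),\\
\Delta(u)&=\beta\left[\mathsf J(r)+\mathsf R(u,S_r)-R'\right]+(1-\beta)\mathsf R(u,P)-R=\partial_u\Psi(u,r).
\end{aligned}
$$

The function $\Delta$ strictly decreases. At the maximizer $\rho$ we have $\rho\Delta(\rho)\ge0$. With (8), this gives $F_k(a)\ge\Gamma(\rho)\ge\mathsf E(\rho,P)$. Consequently,

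$$
F_k(a)<E_k\ \Longrightarrow\ \rho<\rho_k,\quad \Delta(\rho)\le0,\quad \Gamma(\rho)=F_k(a).\tag{9}
$$

## Appendix B: Proof of Achievability

Let $\operatorname{vol}(z_1,z_2,\dots)$ be the volume of the parallelepiped spanned by the unit vectors $z_i/\|z_i\|$. Appending a vector multiplies this volume by the sine of its angle to the span of the others. We need three facts in $\mathbb R^q$.

(B1) Let $z$ have a uniform direction, and let $\mathcal S$ be a fixed subspace of dimension $p\in\{1,2\}$. Then $\sin^2\angle(z,\mathcal S)$ has the $\mathrm{Beta}(\frac{q-p}2,\frac p2)$ law. Hence $\mathbb E[\sin^{-(q-3)}\angle(z,\mathcal S)]=O(q)$.

(B2) The cosine between two independent uniform directions has density $O(\sqrt q)\,e^{-(q-3)\mathsf J(r)}$ at $\pm r$.

(B3) Uniformly in $\rho\in[0,1]$ and in $x$ with $\|x\|^2=qS>0$,

$$\mathbb E\left[\operatorname{vol}(x,x+Z)^{\rho(q-3)}\right]\le O(q)\,e^{-(q-3)E_0(\rho,S)}.$$

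To prove (B3), let $t\sqrt q$ be the component of $x+Z$ along $x$, and let $\sigma\sqrt q$ be the norm of the remainder. Put $d=d_S(t/\sqrt S,\sigma)$. By Stirling's formula, $(t,\sigma)$ has density $O(q)\sigma^{-2}e^{-qd}$. The volume equals $e^{-\mathsf C(t^2/\sigma^2)}$. By (1), the integrand is at most $O(q)\sigma^{-2}e^{-3d}e^{-(q-3)E_0(\rho,S)}$. The integral of $\sigma^{-2}e^{-3d}$ is a finite constant independent of $S$.

*Codebooks.* Take a tail code sequence as in Definition 2. Append one coordinate so that all its words $c_j$ have energy exactly $\ell P_1$. For $\alpha<1$, the length $\ell=n-\lceil\alpha n\rceil$ takes every large integer value, so suitable $n$ exist. For $\alpha=1$, omit the tail and all tail factors below.

Draw the following independently:

- $M_A=\lceil e^{mR_{\rm ED}}\rceil$ heads $u_i$, uniform on the sphere of energy $mP_1$;
- a Haar orthogonal $\ell\times\ell$ matrix $O_i$ for each head;
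- $M_2=\lceil e^{mR_2}\rceil$ words $x_2(w)$, uniform on the sphere of energy $mP_2$.

User 1 sends message $(i,j)$ as $(u_i,O_ic_j)$. The rates are $(R_1,R_2)$.

*Receiver 1.* This receiver maximizes

$$\Lambda(i,j,w)=\operatorname{vol}(y_A,u_i,x_2(w))^{-(m-3)}\operatorname{vol}(y_B,O_ic_j)^{-(\ell-3)}$$

and keeps only the maximizing index $\hat\imath$. It then applies the tail decoder to $O_{\hat\imath}^{\mathsf T}y_B$. The second stage contributes at most $e^{-nE_1+o(n)}$ to the error probability, by Definition 2.

For the first stage, condition on the noise and on the transmitted words, which have indices $(i,j,w)$. Let $-r$ be the cosine between $u_i$ and $x_2(w)$, and put $T=\operatorname{vol}(O_ic_j,y_B)^{\ell-3}$.

Consider competitors with $i'\ne i$ and $w'\ne w$. The three vectors of each competitor have independent uniform directions, so its score has mean $n^{O(1)}$ by (B1). By Markov's inequality and the union bound, one of them wins with probability at most

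$$
\frac{n^{O(1)}M_1M_2}{\Lambda(i,j,w)}\le n^{O(1)}M_1M_2\,e^{-(m-3)\mathsf J(r)}\operatorname{vol}\left(u_i+\sqrt{a_{12}}\,x_2(w),\,y_A\right)^{m-3}T.
$$

Apply $\min\{1,z\}\le z^\rho$, where $\rho\in[0,1]$ may depend on $r$. Average over the noise with (B3) and over $r$ with (B2). The result is at most $n^{O(1)}\int_{-1}^1e^{-\max_\rho\Theta(\rho,r)}\,dr$, where

$$
\Theta=(m-3)\left[(1+\rho)\mathsf J(r)+E_0(\rho,S_r)\right]+(\ell-3)E_0(\rho,P_1)-\rho\log(M_1M_2).
$$

Here $\mathsf J(r)$ is the only unbounded function of $(\rho,r)$, so $\Theta=\frac{m-3}\alpha\Psi(\rho,r)+o(n)$ uniformly. The contribution is therefore at most $e^{-nF_1(a_{12})+o(n)}$.

For competitors with $i'\ne i$ and $w'=w$, the factor $\operatorname{vol}(y_A,x_2(w))$ is common to both scores and cancels. The span of $y_A$ and $x_2(w)$ contains $u_i+Z_A$. The same argument gives the conditional bound

$$n^{O(1)}M_1\operatorname{vol}(u_i,u_i+Z_A)^{m-3}\,T.$$

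With $\rho=\rho_1$, (B3) bounds this contribution by $e^{-nE_1+o(n)}$.

*Receiver 2.* This receiver maximizes $\operatorname{vol}(y,u_i,x_2(w))^{-(m-3)}$ over $(i,w)$ and outputs the maximizing $w$. We repeat the two estimates without the tail. The at most $M_AM_2$ competitors with $w'\ne w$ and $i'\ne i$ contribute $e^{-mF_2(a_{21})+o(n)}$. Those with $w'\ne w$ and $i'=i$ contribute $e^{-mE_2+o(n)}$.

Without interference, delete the interfering word from the score. The second estimate then gives the exponent $E_k$ at each receiver.

We have bounded four ensemble averages, two with interference and two without. By Markov's inequality, some pair of codebooks is within a factor of five of all four bounds. These codebooks are optimal in isolation. They attain $\min\{E_k,F_k(a)\}$ when $a>0$, and $E_k$ when $a=0$. With Lemma 1, this proves the direct parts of Theorems 1–3. ∎

## Appendix C: A Cross-Correlation Bound

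We use two standard results.

- *Talagrand's inequality* [20]. A random vector $Y$ can be coupled with a standard Gaussian vector $G$ so that $\mathbb E\|Y-G\|^2\le2D(P_Y\|P_G)$.
- *I-MMSE identities* [21], [22]. For bounded $U$, let $\mathcal I(g)=I(U;\sqrt g\,U+Z)$ and $\Sigma_g=\operatorname{Cov}(U\mid\sqrt g\,U+Z)$. Then $\mathcal I'(g)=\frac12\mathbb E\operatorname{tr}\Sigma_g$ and $\mathcal I''(g)=-\frac12\mathbb E\operatorname{tr}\Sigma_g^2$.

In particular, $\mathcal I$ is concave and nondecreasing, with slope at most $\frac12\mathbb E\|U\|^2$. In dimension $q$, for any $P>0$, direct computation gives

$$
\mathcal I(g)+D\left(P_{\sqrt gU+Z}\,\big\|\,\mathcal N(0,(1+gP)I)\right)=q\,\mathsf C(gP)+\frac{g\,(\mathbb E\|U\|^2-qP)}{2(1+gP)}.\tag{10}
$$

Let $s\in(0,1)$. Call a sequence of finitely supported random vectors $U\in\mathbb R^q$, with $\max\|U\|^2=O(q)$, *$s$-white* if

$$D\left(P_{\sqrt sU+\sqrt{1-s}Z}\,\big\|\,\mathcal N(0,I)\right)=o(q).$$

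By data processing, whiteness passes to smaller $s$ and to sub-blocks of linear length. It also survives conditioning $U$ on an event whose probability $p$ is bounded below, since the new divergence is at most $(D+\log2)/p$. Talagrand's inequality shows that $\|U\|^2/q\to1$ in probability, and hence in mean.

**Lemma 2.** Let $U,V\in\mathbb R^m$ be independent, with $U$ being $s$-white and $V$ being $t$-white. For $|r|<\sqrt{st}$ and $\delta>0$,

$$\Pr\left[\,|\langle U,V\rangle/m-r|<\delta\,\right]\ge e^{-m\mathsf J(r)-o(m)}.$$

*Proof.* By changing the sign of $U$ and by continuity of $\mathsf J$, we may assume $r>0$. Put $\tau=r/\sqrt t<\sqrt s$ and $g_0=\tau^2/(1-\tau^2)$. We construct a coupling of $U$ and $V$ with correlation $r$ and small mutual information.

*Step 1: The best estimate of $U$ is almost linear.* By (10), $\mathcal I(g)/m\to\mathsf C(g)$ for $0<g<s/(1-s)$. Derivatives of convergent concave functions converge, so $\mathbb E\operatorname{tr}\Sigma_g/m\to1/(1+g)$ locally uniformly on this interval.

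Since $\int_0^\infty\mathbb E\operatorname{tr}\Sigma_g^2\,dg=O(m)$, there is $g_m\in[g_0,g_0+m^{-1/2}]$ with $\mathbb E\operatorname{tr}\Sigma_{g_m}^2=O(m^{3/2})$. Hence $\mathbb E\|\Sigma_{g_m}\|_{\rm op}=o(m)$.

Let $Y=(\sqrt{g_m}\,U+Z)/\sqrt{1+g_m}$ and $\hat U=\mathbb E[U\mid Y]$. Both $\mathbb E\|U-\hat U\|^2$ and $\mathbb E\|U-\tau Y\|^2$ equal $(1-\tau^2)m+o(m)$. By orthogonality,

$$\mathbb E\|\hat U-\tau Y\|^2=o(m).\tag{11}$$

*Step 2: The coupling.* Let $\tilde Y=\sqrt t\,V+\sqrt{1-t}\,\tilde Z$, with $\tilde Z$ independent of $V$. Apply Talagrand's inequality to $Y$ and to $\tilde Y$, and glue the couplings. This gives a joint law that preserves the laws of $(U,Y)$ and of $(V,\tilde Z)$, under which

$$U-Y-(V,\tilde Z)\ \text{ is a Markov chain},\qquad \mathbb E\|Y-\tilde Y\|^2=o(m).$$

Until Step 4 we work under this law. For $T\in\{V,\tilde Z\}$, write

$$\langle U,T\rangle=\langle U-\hat U,T\rangle+\langle\hat U-\tau\tilde Y,T\rangle+\tau\langle\tilde Y,T\rangle.$$

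The first term has mean zero by the Markov property. The second has absolute mean $o(m)$ by (11). Thus

$$\mathbb E\langle U,V\rangle=rm+o(m),\qquad \mathbb E\langle U,\tilde Z\rangle=cm+o(m),\qquad c=\tau\sqrt{1-t}.$$

For $T=V$, the first term has second moment $\mathbb E[V^{\mathsf T}\Sigma_{g_m}V]=o(m^2)$. Also, $\langle\tilde Y,V\rangle/m\to\sqrt t$ in probability. Hence $\langle U,V\rangle/m\to r$ in probability.

*Step 3: Mutual information.* By data processing,

$$I(U;V)+I(U;\tilde Z\mid V)\le I(U;Y)=m\mathsf J(\tau)+o(m).$$

Estimate $\tilde Z$ by $c(U-rV)/(1-r^2)$. The mean squared error per coordinate tends to

$$1-\frac{c^2}{1-r^2}=\frac{1-\tau^2}{1-r^2}.$$

Since $\tilde Z$ is independent of $V$, the Gaussian maximum entropy bound gives

$$I(U;\tilde Z\mid V)=h(\tilde Z)-h(\tilde Z\mid U,V)\ge m\mathsf J(\tau)-m\mathsf J(r)-o(m).$$

Therefore $I(U;V)\le m\mathsf J(r)+o(m)$.

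*Step 4: Back to independence.* The event in the lemma has probability $1-o(1)$ under the coupling. Let $p$ be its probability under the product law. Data processing gives $(1-o(1))\log(1/p)\le I(U;V)+\log2$, which proves the claim. ∎

## Appendix D: Proof of the Converse

Fix a receiver $k$ and use the dictionary of Section III. Let $X\in\mathbb R^N$ be its own codeword. Let $W'$ be the interfering message, $M'$ the number of its values, and $X'\in\mathbb R^m$ the head of its codeword.

We repeatedly use the following *change of measure*. On a block of $q$ coordinates, replace the observation $b+x+Z$ by $b+\kappa x+\sigma Z$, where $\|x\|^2\le qS$. Under the new law, the log-likelihood ratio has mean at most $q\,d_S(\kappa,\sigma)$ and variance $O(q)$, uniformly in $b$ and $x$. Suppose that an error event has average probability at most $e^{-NE+o(N)}$. Suppose also that we modify at most two blocks, whose means total at most $N(E-\eta)$ for a fixed $\eta>0$. By Chebyshev's inequality, the event has probability $o(1)$ under the new law.

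### 1) Optimal codebooks are white

**Lemma 3.** If codebook $k$ is optimal in isolation, then $X/\sqrt{P_k}$ is $s_k$-white.

*Proof.* Let $\rho<\rho_k$. Since $\mathsf E(\rho,P_k)<E_k$, the error probability vanishes on the $(\rho,P_k)$ test channel. Fano's inequality gives $I(X;\kappa X+\sigma Z)\ge NR_k-o(N)$. Mutual information is $O(N)$-Lipschitz in the SNR, so letting $\rho\uparrow\rho_k$ gives the same bound for $(\kappa_k,\sigma_k)$.

Now $R_k=\mathsf C(\kappa_k^2P_k/\sigma_k^2)$ and $\mathbb E\|X\|^2\le NP_k$. Hence the divergence in (10) is $o(N)$ at $g=\kappa_k^2/\sigma_k^2=s_k/((1-s_k)P_k)$. Rescaling gives the claim. ∎

### 2) Optimal codebooks can be list decoded early

Call the interferer *listable at $g$* if, from $\sqrt g\,X'+Z$, one can compute a list of at most $M'e^{-mR'+o(n)}$ messages that contains $W'$ with probability tending to one. By adding noise, this property passes to every larger $g$.

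**Lemma 4.** If the interfering codebook is optimal in isolation, then it is listable at $1$.

*Proof.* If the interferer is user 2, or if $\alpha=1$, its own decoder gives a list of size one. Otherwise, we need a list of size $e^{\ell R_{\rm T}+o(n)}$ for $W_1$.

Let $\epsilon\le e^{-nE_1+o(n)}$ be the error probability of codebook 1 in isolation. Let $p(w\mid y)$ be the posterior of $W_1$ given the head output $Y_A=X_{1,A}+Z_A=y$. By Lemma 3, there is $\eta_n\to0$ such that almost all messages have tail energy at most $(1+\eta_n)\ell P_1$. For integers $0\le j\le2\log M_1$, let $\mathcal L_j(y)$ be the class of such messages with

$$e^{-j-1}<p(w\mid y)\le e^{-j}.$$

Call a nonempty class *good* if the error probability, given $Y_A=y$ and $W_1\in\mathcal L_j(y)$, is at most $n\epsilon$.

Our list is the union of the good classes. The message lies in a class that is not good with probability at most $1/n$. Its posterior is below all the levels with probability at most $1/M_1$. So the list contains $W_1$ with probability tending to one.

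With $y$ fixed, the tails of a good class form a single-user code. Under uniform messages, its average error probability is at most $e\cdot n\epsilon$. Pad it with zeros to length $\lceil(1+\eta_n)\ell\rceil$, so that it meets the power constraint $P_1$. Choosing the largest good class for each $n$ gives a sequence that attains $E_1/(1-\alpha)$. By Definition 2, every good class has at most $e^{\ell R_{\rm T}+o(n)}$ elements. There are $O(n)$ classes, and the claim follows. ∎

### 3) An optimal receiver can resolve the interference

**Lemma 5.** Let $a>0$ and let both codebooks be optimal in isolation. If receiver $k$ attains $E_k$, or if $a\ge1+P_k$, then the interferer is listable at $a/v_k$.

*Proof.* If $a/v_k\ge1$, Lemma 4 suffices. This covers $a\ge1+P_k$. Assume now that $a/v_k<1$ and that receiver $k$ attains $E_k$.

Let $B=(\sqrt a\,X',0)\in\mathbb R^N$ and $\mathcal I(g)=I(X';\sqrt g\,X'+Z)$. Take the $(\rho,P_k)$ test channel with $\rho<\rho_k$, and let $T=\kappa X+\sigma Z$. By the change of measure, the receiver decodes its message from $B+T$ with vanishing error. Fano's inequality gives

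$$NR_k-o(N)\le h(B+T)-h(B+\sigma Z).\tag{12}$$

Let $G\sim\mathcal N(0,v_kI)$. By Lemma 3 and Talagrand's inequality, $T$ and $G$ can be coupled, independently of $B$, so that

$$\left(\mathbb E\|T-G\|^2\right)^{1/2}\le\sqrt N\,(\theta+o(1)),\qquad \theta=|\kappa-\kappa_k|\sqrt{P_k}+|\sigma-\sigma_k|.$$

The density $f$ of $B+G$ satisfies $\nabla\log f(y)=(\mathbb E[B\mid B+G=y]-y)/v_k$. The norm of this gradient is at most $\|y\|+O(\sqrt N)$. As in [17], the Cauchy–Schwarz inequality yields

$$h(B+T)\le-\mathbb E\log f(B+T)\le h(B+G)+O(\theta N)+o(N).$$

Substituting into (12) gives

$$\mathcal I(a/\sigma^2)-\mathcal I(a/v_k)\le N\left[\tfrac12\log(v_k/\sigma^2)-R_k+O(\theta)+o(1)\right].$$

Let $\rho\uparrow\rho_k$ after $n\to\infty$. Since $\frac12\log(v_k/\sigma_k^2)=R_k$, we obtain

$$\mathcal I(a/\sigma_k^2)-\mathcal I(a/v_k)=o(n).$$

The function $\mathcal I$ is concave and nondecreasing, and $\sigma_k^2<v_k$. Hence also $\mathcal I(1)-\mathcal I(a/v_k)=o(n)$.

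Let $W'-Y-\tilde Y$ be a Markov chain in which $Y$ and $\tilde Y$ are the observations of $X'$ at $g=1$ and $g=a/v_k$. The variable

$$\xi=\log\frac{p(W'\mid Y)}{p(W'\mid\tilde Y)}$$

has $\mathbb E\xi=o(n)$ and $\mathbb Ee^{-\xi}\le1$. Therefore $\mathbb E|\xi|=o(n)$.

Let $L$ be the list size in Lemma 4. Listed messages with posterior below $1/(nL)$ have total posterior mass at most $1/n$. Hence $p(W'\mid Y)\ge1/(nL)$ with probability tending to one. It follows that $p(W'\mid\tilde Y)\ge e^{-o(n)}/L$ with probability tending to one. The messages whose posterior reaches this level form the required list. ∎

*Proof of the first part of Theorem 3.* Receiver 2 decodes $W_2$ and subtracts its codeword. It then observes the head of codeword 1 at $g=a_{21}\ge a_{21}/v_2$, and Lemma 5 applies. ∎

### 4) Sphere packing on the correlated pairs

**Lemma 6.** Assume (H) and $a>0$. Suppose that both codebooks are optimal in isolation and that the interferer is listable at $a/v_k$. If $F_k(a)<E_k$, then receiver $k$ attains no exponent above $F_k(a)$.

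*Proof.* Suppose that it attains $E>F_k(a)$. Let $(r,\rho)$ be optimal in (5). By (9), we can choose $u\in(\rho,\rho_k)$ with

$$\Gamma(u)<E,\qquad\Delta(u)<0.\tag{13}$$

By (8) and (H), $0\le r<\rho_k/2\le\sqrt{s_1s_2}$.

*The pairs.* Fix a small $\delta>0$. Keep the own messages whose head and tail energies are at most $m(P+\delta)$ and $(N-m)(P+\delta)$. Keep the interfering messages whose head energy is at most $m(P'+\delta)$ and whose conditional list error probability is at most $\frac14$.

By Lemma 3 and listability, the retained fractions tend to one. The normalized heads of the retained codebooks are therefore still white, with parameters $s_1$ and $s_2$. Lemma 2, applied with correlation $-r$, gives a set $\mathcal P$ of retained message pairs such that

$$|\mathcal P|\ge M_kM'e^{-m\mathsf J(r)-o(n)},\qquad\|x_A+\sqrt a\,x'\|^2\le m\,(S_r+O(\delta))\ \text{ on }\mathcal P.$$

Let the transmitted pair be uniform on $\mathcal P$. The receiver then errs with probability at most $e^{-NE+m\mathsf J(r)+o(n)}$.

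*The test channel.* Send $x_A+\sqrt a\,x'$ through the $(u,S_r)$ test channel. Send the tail $x_B$, if present, through the $(u,P)$ test channel. The log-likelihood ratio has mean at most

$$m\,\mathsf E(u,S_r)+(N-m)\mathsf E(u,P)+O(\delta N).$$

Since $\Gamma(u)<E$, the receiver's error probability on this channel vanishes when $\delta$ is small enough.

Let $(\kappa,\sigma)$ be the parameters on the head. Because $u<\rho_k$ and $S_r\ge P$, we have $s(u,S_r)\ge s_k$. With (2) and (H),

$$\frac{\kappa^2}{\sigma^2}=\frac{1+u\,s(u,S_r)}{(1+u)^2}\ge\frac{1+\rho_ks_k}{(1+\rho_k)^2}=\frac{\kappa_k^2}{\sigma_k^2}\ge\frac1{v_k}.$$

After subtracting $\kappa x_A$, the receiver thus observes $x'$ at $g\ge a/v_k$ and can apply the list decoder. We obtain a list decoder for the message set $\mathcal P$. Its list size is $L=M'e^{-mR'+o(n)}$, and its success probability is at least $\frac34-o(1)$.

*The contradiction.* Let $\imath$ be the log-likelihood ratio of the test channel output, given its input, against any fixed reference law. For every $\lambda$, a change of measure gives

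$$\Pr[\text{success}]\le\Pr[\imath>\lambda]+Le^{\lambda}/|\mathcal P|.$$

On each block, take as reference the i.i.d. Gaussian law that achieves the capacity of that block's test channel. For every pair in $\mathcal P$, the variable $\imath$ then has variance $O(N)$ and mean at most

$$m\,\mathsf R(u,S_r)+(N-m)\mathsf R(u,P)+O(\delta N).$$

Choose $\lambda$ to exceed this bound by $\delta N$. Then $\Pr[\imath>\lambda]\to0$, so $\log(|\mathcal P|/L)\le\lambda+O(1)$. Dividing by $N$ and letting $n\to\infty$ gives

$$R+\beta R'-\beta\mathsf J(r)\le\beta\,\mathsf R(u,S_r)+(1-\beta)\mathsf R(u,P)+O(\delta).$$

This says that $\Delta(u)\ge-O(\delta)$, which contradicts (13) for small $\delta$. ∎

*Proof of the converse of Theorem 1.* If $(E_1,E_2)$ is attained, both codebooks are optimal in isolation. At each receiver with $a>0$, Lemmas 5 and 6 rule out $F_k(a)<E_k$. Lemma 1 then gives (6). ∎

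*Proof of the converse of Theorem 2.* Here $a\ge1+P_k$ at both receivers, so Lemma 5 applies. No exponent above $E_k$ is attainable. If $F_k(a)<E_k$, Lemma 6 excludes every exponent above $F_k(a)$. ∎
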